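\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\title{\textbf{Scale-free Regulated Output Synchronization of Infinitely Many
Heterogeneous Agents: Limits of Linear Time-invariant Protocols}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how far scale-free regulated output synchronization of
heterogeneous, introspective, right-invertible agents extends to infinite
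networks. Protocols are linear and time-invariant and must work on every finite
network. In the infinite network there are finitely many agent models,
in-degrees and initial states are bounded, the agents that measure the reference
have no incoming edges, and convergence is required agent by agent. Let $k$ be
the size of the largest Jordan block of the exosystem, whose eigenvalues are
imaginary. If the exchanged messages must also synchronize on finite networks, we
show that regulation is possible exactly when the error of first-order consensus
decays as $o(t^{1-k})$. Protocols without this property can do more, and we find
their exact reach on the lattice $\Z^d$ with one root. Every reference can be
tracked for $d=1$, exactly the exosystems with $k=1$ for $d=2$, none for odd
$d\ge3$, and again every one for even $d\ge4$. In the last case the protocol is
tuned to $d$ and cannot be internally stable.
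\end{abstract}

\section{Introduction}

Regulated output synchronization asks that the outputs of a multi-agent system
(MAS) follow a reference which only some agents, the roots, can measure. For
heterogeneous agents the usual solution places a model of the exosystem in every
agent, either as a distributed observer \cite{wsa,su-huang} or by reshaping the
agent through local feedback \cite{yang}. Such an internal model is necessary
when the signals exchanged by the controllers synchronize along with the outputs
\cite{wsa}.

Nojavanzadeh, Liu, Saberi and Stoorvogel \cite{source} gave a \emph{scale-free}
design for introspective right-invertible agents: one linear protocol works for
any finite number of agents and any graph in which the roots reach every agent.
Later work treats protocols without extra communication \cite{noncollab} and
adaptive protocols under disturbances \cite{adaptive}. Conventional high-order
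consensus can lose stability as a network grows \cite{tegling}, which serial
consensus avoids \cite{serial}. These results concern finite networks.

In a finite network, the limit $t\to\infty$ describes what happens after the whole
network has settled. An infinite network describes a large system long before
that time. Infinite chains with bounded initial states are analysed, for given
dynamics, in \cite{feintuch,paunonen}. Limits on the coherence of noisy lattices
appear in \cite{bamieh}, where a higher dimension helps. For first-order consensus
with a constant reference, P\'olya's theorem \cite{polya} implies that one root
controls $\Z^d$ exactly when $d\le2$. We know of no earlier result that decides
which references scale-free protocols can track on an infinite network.

In this paper, we study this question for the linear time-invariant protocols of
\cite{source}, with any controller order and message dimension. Our negative
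results concern networks whose roots have no incoming edges.
\begin{itemize}
\item For protocols whose messages synchronize, we give a necessary and
sufficient condition on an arbitrary directed network of bounded in-degree. The
protocol of \cite{source} belongs to this class, but does not in general attain
the condition. The class cannot track a ramp on any infinite connected undirected
graph with unit weights, bounded degrees and finitely many roots.
\item We construct scale-free protocols that pass this limit. Agents other than
the roots run first-order consensus filters at several speeds and combine them by
Richardson extrapolation \cite{richardson}. This tracks polynomials of any
prescribed degree on $\Z$.
\item We determine what arbitrary scale-free protocols can do on $\Z^d$. The
answer is not monotone in $d$. For instance, a constant can be tracked on $\Z^4$,
using growing messages, but not on $\Z^3$ or $\Z^5$.
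\end{itemize}

\subsection*{Notations and definitions}

We write $\jj=\sqrt{-1}$, $\one$ for a vector of ones and $\Lap$ for the Laplace
transform. Operator norms are taken on $\ell^\infty$. Powers and logarithms take
their principal values.

A \emph{network} consists of a finite or countable set of nodes, weights
$a_{ij}\ge0$ with $a_{ii}=0$ and $\sup_i\sum_ja_{ij}<\infty$, and a nonempty root
set $\mathscr C$ from which every node is reachable. Here $a_{ij}>0$ denotes an
edge from $j$ to $i$. The other nodes are \emph{followers}. The network is
\emph{grounded} if no edge enters a root. By $\Z^d$ we mean the grounded network
with unit weights between nearest neighbors, the origin as its only root, and the
edges entering the origin removed.

Let $\bar L$ be the Laplacian restricted to the followers, so that
$\bar L_{ii}=\sum_ja_{ij}$, summed over all nodes, and $\bar L_{ij}=-a_{ij}$ for
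$i\ne j$. Put $b=\bar L\one$, that is, $b_i=\sum_{j\in\mathscr C}a_{ij}$. The
matrix $e^{-t\bar L}$ is nonnegative and has norm at most one. We define
\[
q_i(t)=(e^{-t\bar L}\one)_i,\qquad W_i(s)=s\,\Lap q_i(s).
\]
Thus $q_i$ is the error of first-order consensus after a unit step. It is also the
probability that a random walk started at $i$, with jump rates $a_{ij}$, has not
met a root by time $t$. It is nonincreasing, with limit $W_i(0+)$. In a finite
network $-\bar L$ is Hurwitz stable and $q_i$ decays exponentially.

\section{Problem Formulation}

The agents and the exosystem are
\[
\dot x_i=A_ix_i+B_iu_i,\quad y_i=C_ix_i,\quad z_i=C_i^mx_i,
\qquad\quad \dot x_r=A_rx_r,\quad y_r=C_rx_r,
\]
with $y_i,y_r\in\R^p$ and $x_r\in\R^r$, $r\ge1$. The models come from a given
finite nonempty catalogue. Let $\iota_i=1$ for roots and $\iota_i=0$ for
followers. As in \cite{source}, agent $i$ measures $z_i$ and receives
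\[
\tilde\zeta_i=\sum_ja_{ij}(y_i-y_j)+\iota_i(y_i-y_r),\qquad
\hat\zeta_i=\sum_ja_{ij}(\eta_i-\eta_j).
\]
A \emph{protocol} assigns to each model and each value of $\iota_i$ a
finite-dimensional controller
\begin{equation}\label{protocol}
\begin{aligned}
\dot x_{i,c}&=A_{i,c}x_{i,c}+B_{i,c}\tilde\zeta_i+C_{i,c}\hat\zeta_i+D_{i,c}z_i,\\
u_i&=E_{i,c}x_{i,c}+F_{i,c}\tilde\zeta_i+G_{i,c}\hat\zeta_i+H_{i,c}z_i,
\qquad \eta_i=M_{i,c}x_{i,c},
\end{aligned}
\end{equation}
with constant matrices. The closed loop is given by a bounded operator on
$\ell^\infty$, and we take solutions in that space.

\begin{definition}
A protocol \textbf{regulates} a network if $y_i(t)-y_r(t)\to0$ for each $i$, for
every assignment of models to nodes, every $x_r(0)$ and every bounded family of
initial states of agents and controllers. It is \textbf{scale-free} if it
regulates every finite network, grounded or not. A scale-free protocol is
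\begin{itemize}
\item \textbf{message-synchronizing} if also $\hat\zeta_i(t)\to0$ in every finite
network;
\item \textbf{root-stable} if the message $\eta_i$ of an isolated root tends to
zero from every initial state when $x_r=0$.
\end{itemize}
\end{definition}

The protocol of \cite{source} has both properties, since its messages tend to
zero. A scale-free protocol that makes finite networks internally stable is
root-stable.

\begin{problem}
Given an infinite network, decide whether a scale-free protocol regulates it, and
whether that protocol can be message-synchronizing or root-stable.
\end{problem}

Throughout, we keep the assumptions of \cite{source}.

\begin{assumption}
Each $(C_i,A_i,B_i)$ is stabilizable, detectable and right-invertible, and each
$(C_i^m,A_i)$ is detectable.
\end{assumption}

\begin{assumption}
The pair $(C_r,A_r)$ is observable and the spectrum of $A_r$ is imaginary.
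\end{assumption}

We denote by $k$ the size of the largest Jordan block of $A_r$. Constants and
sinusoids have $k=1$, and ramps have $k=2$.

\section{Regulation by Message-synchronizing Protocols}\label{sec:sync}

\subsection{Architecture of the protocol}

Each protocol in this paper has two modules. A collaborative module produces an
estimate $w_i$ of $x_r$, and a local module makes $y_i$ follow $C_rw_i$. In this
section the collaborative module is the known distributed observer
\cite{wsa,su-huang}. The new part is the converse: no message-synchronizing
protocol works on more grounded networks.

\subsection{Protocol design}

\textbf{Step 1: designing the local module.}
Let $\hat x_i$ be the state of a Luenberger observer based on $z_i$, so that
$\hat x_i-x_i$ decays exponentially for every input. Choose $K_i$ with
$A_i-B_iK_i$ Hurwitz stable, and let $G_i^\dagger$ be a rational right inverse of
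$G_i(s)=C_i(sI-A_i+B_iK_i)^{-1}B_i$. Let $\vartheta_i(s)$ be the remainder of
$(s+1)^l$ modulo $\det(sI-A_r)$, divided by $(s+1)^l$. For large $l$ both
$\vartheta_i$ and $\vartheta_iG_i^\dagger$ are proper. Using a minimal realization
of the latter, set
\[
u_i=-K_i\hat x_i+\vartheta_i(s)G_i^\dagger(s)\,C_rw_i .
\]
Then $y_i=\vartheta_i(s)C_rw_i$ up to decaying terms. This includes the effect of
the initial state of the filter: that state is reachable from rest by an input of
compact support, the cascade has the stable transfer matrix $\vartheta_iI$, and
$A_i-B_iK_i$ is Hurwitz stable. Since $\det(sI-A_r)$ divides the numerator of
$1-\vartheta_i$, we obtain
\begin{equation}\label{local}
w_i-x_r\to0\quad\Longrightarrow\quad y_i-y_r\to0 .
\end{equation}
As in \cite{source}, only convergence of outputs is required. When the regulator
equations are solvable, the classical feedforward law gives \eqref{local} with an
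internally stable local module.

\textbf{Step 2: estimating the reference at the roots.}
Every agent includes $C_i\hat x_i$ in its message. Call the corresponding received
signal $\hat\zeta_i^y$. At a root, $C_i\hat x_i-\tilde\zeta_i+\hat\zeta_i^y$
equals $y_r$ up to observer errors. The root feeds this signal to a Luenberger
observer for $(C_r,A_r)$ with state $w_i$. Then $w_i-x_r$ decays exponentially,
uniformly over the roots.

\textbf{Step 3: designing the collaborative module.}
Every agent also sends $w_i$, and each follower runs
\begin{equation}\label{P1}
\dot w_i=A_rw_i-\sum_ja_{ij}(w_i-w_j).
\end{equation}

\begin{theorem}\label{thm:tail}
A grounded network is regulated by some message-synchronizing scale-free protocol
if and only if
\begin{equation}\label{tail}
\lim_{t\to\infty}t^{k-1}q_i(t)=0\qquad\text{for every follower }i.
\end{equation}
The protocol of Steps 1--3 is scale-free, message-synchronizing and root-stable,
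and it regulates every network that satisfies \eqref{tail}.
\end{theorem}

The proof uses three lemmas, which hold for every scale-free protocol. Fix one, and
give all agents the same model. A follower and its controller then have the form
\[
\dot X_i=FX_i-B\sum_ja_{ij}(\mu_i-\mu_j),\qquad
\mu_i=\begin{pmatrix}y_i\\ \eta_i\end{pmatrix}=MX_i,\qquad y_i=CX_i .
\]
A root without incoming edges that starts at rest emits a signal $\mu_0$, which is
determined by $x_r(0)$ and has a rational transform. By linearity we may use
complex initial states. Define
\begin{equation}\label{PsiPhi}
\Psi(s,\lambda)=C(sI-F+\lambda BM)^{-1},\qquad
\Phi(s,\lambda)=\lambda\Psi(s,\lambda)B\,\Lap\mu_0(s)-\Lap y_r(s).
\end{equation}
We call a rational function \emph{admissible} if it equals $P/Q$ for polynomials
$P(s,\lambda)$ and $Q(s,\lambda)$, where $Q$ is monic in $s$ and has no zero with
$\re s\ge0$ and $\re\lambda>0$. By continuity of roots, also $Q(s,0)\ne0$ for
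$\re s>0$.

\begin{lemma}\label{lem:adm}
The entries of $\Psi$ and $\Phi$ are admissible.
\end{lemma}

\begin{proof}
Take a directed ring of $N$ followers with weights $a\ge0$, each also listening to
one root with weight $\delta>0$. Then $\delta+a(1-e^{\pm2\pi\jj/N})$ are
eigenvalues of $\bar L$, and every $\lambda$ with $\re\lambda>0$ arises in this
way. Keeping the root and exosystem at rest and starting along an eigenvector shows
that $Ce^{(F-\lambda BM)t}\to0$. Hence $\Psi(\cdot,\lambda)$ has no pole in
$\re s\ge0$.

Write an entry as $P/Q$ in lowest terms. Since $Q$ divides
$\det(sI-F+\lambda BM)$, we can take it monic in $s$. A zero of $Q$ with
$\re s\ge0$, $\re\lambda>0$ is also a zero of $P$, so there are finitely many.
None has $\re s>0$, because a polynomial in two variables has no isolated zeros.
For $\re s=0$, the function $Q(s,\cdot)$ is therefore a nonzero limit of functions
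without zeros in $\re\lambda>0$. By Hurwitz's theorem it has none there.

An entry of $\Phi$ now has the form $P/(Qu)$, with $Q$ as required and $u=u(s)$
monic. For $\lambda>0$, $\Phi(\cdot,\lambda)$ is the transform of the error of one
follower that listens to one root with weight $\lambda$. It has no pole in
$\re s\ge0$. If $u(s_0)=0$ and $\re s_0\ge0$, then $P(s_0,\lambda)=0$ for all
$\lambda>0$, so $s-s_0$ cancels. Repeating this removes all such zeros of $u$.
\end{proof}

The next fact belongs to the local theory of stable polynomials; see \cite{bkps}.
We include a proof.

\begin{lemma}\label{lem:cone}
Let $Q$ be as in the definition of admissibility, let $\re\alpha=0$, and let $\nu$
be the multiplicity of $\alpha$ as a zero of $Q(\cdot,0)$. The lowest homogeneous
part of $Q(\alpha+s,\lambda)$ is $c\prod_{j=1}^\nu(s+a_j\lambda)$, with $c\ne0$
and all $a_j>0$.
\end{lemma}

\begin{proof}
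Exactly $\nu$ roots $\alpha+s_j(\lambda)$ tend to $\alpha$ as $\lambda\to0$, and
$\re s_j(\lambda)<0$ for $\re\lambda>0$. Let $c_j\lambda^{u/v}$ be the leading
Puiseux term of $s_j$, with $u/v>0$ in lowest terms. Its products with the $v$-th
roots of unity $\omega$ are leading terms of conjugate branches. Hence
$\re(\omega c_je^{\jj\varphi u/v})\le0$ for $|\varphi|<\pi/2$. If $v\ge2$, these
numbers sum to zero over $\omega$, so they vanish for all $\varphi$, which is
impossible. Thus $v=1$, and the inequality forces $u=1$ and $c_j<0$. Factoring $Q$
over its roots gives
$\eps^{-\nu}Q(\alpha+\eps s,\eps\lambda)\to c\prod_j(s-c_j\lambda)$.
\end{proof}

In a grounded network, let $E_i(t)$ be the supremum of $|y_i(t)|$ over follower
initial states of norm at most one, with the roots and exosystem at rest. Each
component of $y_i(t)$ is the pairing of an $\ell^1$ row with the initial state.
Weakly null sequences in $\ell^1$ converge in norm (Schur's theorem). Therefore
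\begin{equation}\label{schur}
\text{if the protocol regulates the network, then }E_i(t)\to0 .
\end{equation}

\begin{lemma}\label{lem:ineq}
Suppose $\Psi(\cdot,0)$ has a pole of order $K\ge1$ at an imaginary point
$\alpha$. There is a constant $c$, independent of the network, such that in every
grounded network, for all followers $i$ and all $T\ge1$,
\begin{equation}\label{ineq}
T^{K-1}q_i(T)\le\frac cT\Bigl(1+\int_0^\infty e^{-t/T}E_i(t)\,dt\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Put $\eps=1/T$ and call the integral $J$. We may assume $J<\infty$. Take an entry
$P/Q$ of $\Psi$ with a pole of order $K$ at $\alpha$ when $\lambda=0$, and write
$P(\alpha+s,\lambda)=\sum_{j=0}^Ds^jP_j(\lambda)$. With $\nu$ from
Lemma~\ref{lem:cone} and $l=\nu-K$, we have $P_l(0)\ne0$. Choose a polynomial $U$
such that $\lambda^K$ divides $P_lU-1$.

Let $\rho_i(t)$ be the row that maps the relevant coordinate of the initial states
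to the relevant component of $y_i(t)$. For every bounded $\xi$,
\begin{equation}\label{rowid}
\Lap\rho_i(s)\,Q(s,\bar L)\xi=(P(s,\bar L)\xi)_i .
\end{equation}
This holds for large $\re s$, and for $\re s>\eps$ by analytic continuation. In
that half plane $\|\Lap\rho_i(s)\|_1\le J$.

Let $R=(I+\bar L/\eps)^{-1}$, and fix $N\ge1$ at least as large as the degrees of
$PU$ and $QU$ in $\lambda$. Since $\|R\|\le1$ and $\bar LR=\eps(I-R)$,
\begin{equation}\label{smooth}
\|\bar L^jR^N\|\le(2\eps)^j,\qquad 0\le j\le N.
\end{equation}
Take $\xi=U(\bar L)R^N\one$ and $s=\alpha+\eps\theta$ for $\theta=2,\dots,D+2$.
All constants below are independent of the network. Lemma~\ref{lem:cone} and
\eqref{smooth} give $\|Q(s,\bar L)\xi\|=O(\eps^\nu)$, so \eqref{rowid} yields
\[
\sum_{j=0}^D\theta^j\eps^j(P_j(\bar L)\xi)_i=O(\eps^\nu J).
\]
Inverting the fixed Vandermonde matrix gives $(P_l(\bar L)\xi)_i=O(\eps^KJ)$. By
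the choice of $U$ and \eqref{smooth}, $P_l(\bar L)\xi=R^N\one+O(\eps^K)$. Thus
$(R^N\one)_i=O(\eps^K(1+J))$. Finally,
\[
(R^N\one)_i=\int_0^\infty\frac{u^{N-1}e^{-u}}{(N-1)!}\,q_i(uT)\,du
\ge\frac{q_i(T)}{e\,N!},
\]
which proves \eqref{ineq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
\emph{Necessity.} By observability, some $x_r(0)$ gives $\Lap y_r$ a pole of order
$k$ at an imaginary point $\alpha$. Let follower $1$ listen to one root with unit
weight, both starting at rest. Then $\Lap y_1=\Psi(s,0)B\,\Lap(\mu_0-\mu_1)$.
Outputs and messages synchronize, so neither $\Lap(\mu_0-\mu_1)$ nor
$\Lap(y_1-y_r)$ has a pole at $\alpha$. Hence $\Psi(\cdot,0)$ has a pole of order
$K\ge k$ there. By \eqref{schur} the right side of \eqref{ineq} tends to zero,
which gives \eqref{tail}.

\emph{Sufficiency.} Put $e_i=e^{-A_rt}(w_i-x_r)$. Followers obey
$\dot e_i=-\sum_ja_{ij}(e_i-e_j)$, and roots satisfy
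$|e_j(t)|\le ce^{-\delta t}$ for some $c,\delta>0$. As
$e^{-t\bar L}b=-\dot q(t)$, we get, after enlarging $c$,
\[
|e_i(t)|\le cq_i(t)+c\int_0^t(-\dot q_i(u))e^{-\delta(t-u)}du
\le2cq_i(t/2)+ce^{-\delta t/2}.
\]
Since $\|e^{A_rt}\|=O(t^{k-1})$, condition \eqref{tail} gives $w_i-x_r\to0$, and
\eqref{local} applies. Finite networks satisfy \eqref{tail}, and in them every
message approaches $(y_r,x_r)$. This proves the remaining claims.
\end{proof}

\begin{corollary}\label{cor:undirected}
Take an infinite connected undirected graph with unit weights and bounded degrees,
choose finitely many roots, and remove the edges entering them. Then $q_i(t)$ is
not $O(1/t)$ for some follower $i$. In particular, if $k\ge2$, no
message-synchronizing scale-free protocol regulates this network.
\end{corollary}

\begin{proof}
The estimate is a form of the return-time bound in \cite{ggn}. For $0<\eps\le1$
let $v=(\eps+\bar L)^{-1}b\in\ell^2$, so that $v_i=1-W_i(\eps)$, and put $v=1$ on
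the roots. Summation by parts gives
\[
V:=\sum_{\text{edges }\{i,j\}}(v_i-v_j)^2+\eps\sum_{i\notin\mathscr C}v_i^2
=\sum_ib_iW_i(\eps).
\]
There is an infinite simple path $0,1,2,\dots$ whose only root is its first node.
Along it,
\[
1=\sum_{j\ge0}(v_j^2-v_{j+1}^2)
=\sum_{j\ge0}\bigl[(v_j-v_{j+1})^2+2v_{j+1}(v_j-v_{j+1})\bigr]
\le(1+\eps^{-1/2})V.
\]
So $V\ge\sqrt\eps/2$. If $q_i=O(1/t)$ for the finitely many $i$ with $b_i>0$, we
would have $V=O(\eps|\log\eps|)$ as $\eps\to0$.
\end{proof}

\begin{remark}
For a scalar constant reference, \cite{source} reshapes every agent into a chain
of $n_q$ integrators, where $n_q$ is at least the largest relative degree in the
catalogue. Lemma~\ref{lem:ineq} then applies with $K\ge n_q$, so that protocol
needs $q_i=o(t^{1-n_q})$, whereas $q_i\to0$ suffices for \eqref{P1}. If one model
has relative degree two or more, the protocol of \cite{source} fails on every
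network in Corollary~\ref{cor:undirected}.
\end{remark}

\section{Regulation on Lattices by General Protocols}

\subsection{Architecture of the protocol}

We keep the local module and the observers at the roots. The internal model
\eqref{P1} is replaced by consensus filters of different speeds. Each filter lags
behind the reference by an amount that depends on the graph. The dependence on the
speed is only a change of time scale, so a fixed linear combination can cancel the
leading terms of the lag.

\subsection{Protocol design}

\textbf{Step 1: local design.} Carry out Steps 1 and 2 of Section~\ref{sec:sync}.
Let $S$ be the semisimple part of $A_r$. Then $e^{St}$ is bounded on $\R$, and
$e^{-St}x_r(t)$ is a polynomial of degree less than $k$.

\textbf{Step 2: designing filter banks.} A bank consists of finitely many messages
$v_{i,l}\in\R^r$, $l=0,1,\dots$, which a follower updates by
\begin{equation}\label{bank}
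\dot v_{i,l}=Sv_{i,l}+\delta_{i,l},\qquad
\delta_{i,l}=-2^l\sum_ja_{ij}(v_{i,l}-v_{j,l}).
\end{equation}

\textbf{Step 3: obtaining the protocol for $d=1$.} Use one bank. Roots send
$v_{i,l}=w_i$, and followers set
\begin{equation}\label{P2}
w_i=\sum_lc_lv_{i,l},\qquad
\sum_lc_lx^l=\Pi_1(x)=\prod_{j=1}^{2k-2}\frac{x-2^{-j/2}}{1-2^{-j/2}} .
\end{equation}

\textbf{Step 4: obtaining the protocol for even $d\ge4$.} Put $n=d/2-1$ and use
two banks $v,v'$. A root runs $\dot\xi_1=S\xi_1+w_i$ and
$\dot\xi_{j+1}=S\xi_{j+1}+\xi_j$ for $1\le j\le n$. It sends $v_{i,l}=\xi_1$ and
$v'_{i,l}=\xi_{n+1}$. Followers set
\begin{equation}\label{P3}
w_i=\sum_lc_l\delta_{i,l}+\sum_lc_l'\delta'_{i,l},
\end{equation}
where $c_l$ and $c'_l$ are now the coefficients of $\Pi_1$ and $\Pi_2$ in
\[
\Pi_0(x)=\prod_{j=0}^n(x-2^{-j}),\quad
\Pi_1(x)=\prod_{j=1}^{k-1}\Bigl(\frac{x-2^{-j}}{1-2^{-j}}\Bigr)^{k+1},\quad
\Pi_2(x)=-\gamma^{-1}\Pi_1(2^nx)\Pi_0(x).
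\]
The real number $\gamma\ne0$ depends only on $d$ and is given in \eqref{gamma}.
Both protocols have the form \eqref{protocol}.

\begin{theorem}\label{thm:lattice}
A scale-free protocol of the indicated kind that regulates $\Z^d$ exists in exactly
the following cases.
\begin{center}
\upshape
\begin{tabular}{l|cccc}
 & $d=1$ & $d=2$ & $d\ge3$ odd & $d\ge4$ even\\ \hline
message-synchronizing & $k=1$ & $k=1$ & never & never\\
root-stable & every $k$ & $k=1$ & never & never\\
arbitrary & every $k$ & $k=1$ & never & every $k$
\end{tabular}
\end{center}
In particular, \eqref{P2} is scale-free and root-stable and regulates $\Z$, while
\eqref{P3} is scale-free and regulates $\Z^d$ for the given even $d\ge4$.
\end{theorem}

\begin{remark}
Protocol \eqref{P3} marks the boundary of the problem and is not proposed for
practical use. Its messages grow even for a constant reference, and its proof uses
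the exact value of $\gamma$. We do not claim convergence that is uniform over the
agents, or over finite pieces of the lattice.
\end{remark}

We first recall the classical form of the lattice Green function
\[
g_i(s)=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}
\frac{\cos(i\cdot\theta)\,d\theta}{s+\sum_{l=1}^d4\sin^2(\theta_l/2)},
\qquad i\in\Z^d .
\]

\begin{lemma}\label{lem:green}
There are functions $a_i,\beta_i$, analytic at $0$, such that for small
$s\notin(-\infty,0]$,
\[
g_i(s)=a_i(s)+\beta_i(s)s^{d/2-1}\quad(d\text{ odd}),\qquad
g_i(s)=a_i(s)+\beta_i(s)s^{d/2-1}\log s\quad(d\text{ even}).
\]
The number $\beta=\beta_i(0)$ is real, nonzero and independent of $i$, and
$a_0(0)>0$ for $d\ge3$. Moreover,
\begin{equation}\label{Wg}
W_i=1-g_i/g_0,\qquad W:=\sum_ib_iW_i=1/g_0-s,
\end{equation}
and each $W_i$ is analytic and bounded on $|\arg s|<3\pi/4$.
\end{lemma}

\begin{proof}
The integral outside a neighborhood of $\theta=0$ is analytic at $s=0$. Inside,
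substitute $u_l=2\sin(\theta_l/2)$ and integrate over the spheres $|u|^2=\lambda$.
This gives $\int_0^\delta\lambda^{d/2-1}f_i(\lambda)(s+\lambda)^{-1}d\lambda$,
with $f_i$ analytic and $f_i(0)>0$ independent of $i$. Replacing $f_i(\lambda)$ by
$f_i(-s)$ changes the integral by an analytic function. For
$J_d=\int_0^\delta\lambda^{d/2-1}(s+\lambda)^{-1}d\lambda$ we have, up to analytic
terms, $J_1=\pi s^{-1/2}$, $J_2=-\log s$ and $J_{d+2}=-sJ_d$. This proves the
expansions. For $d\ge3$, $a_0(0)=g_0(0+)>0$.

The sum $sg_i+\sum_{|j-i|=1}(g_i-g_j)$ equals $1$ at the origin and $0$ elsewhere.
The equations off the origin give $((s+\bar L)^{-1}b)_i=g_i/g_0$, which is the
first identity in \eqref{Wg}. The equation at the origin gives the second. Finally,
$g_0$ is positive for $s>0$ and nonreal for nonreal $s$, and $g_i/g_0$ has finite
limits at $0$ and $\infty$.
\end{proof}

Let $\mathcal R$ be the set of strictly proper complex rational functions whose
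poles lie in $(-\infty,0)$. The next lemma is the source of the dependence on
parity: a protocol can only produce integer powers of $\eps$.

\begin{lemma}\label{lem:expand}
Let $f$ be admissible and $\re\alpha=0$. There are finitely many
$\phi_j\in\mathcal R$, $j\ge1$, with $\phi_j(x)=O(x^{-j})$ at infinity, such that
\begin{equation}\label{expand}
f(\alpha+\eps,\lambda)=\sum_j\eps^{-j}\phi_j(\lambda/\eps)+O(1)
\end{equation}
uniformly for $0<\eps\le1$ and $0\le\lambda\le4d$.
\end{lemma}

\begin{proof}
Write $Q(\alpha+\eps,\lambda)=Q_0+Q_1$, where $Q_0$ is the lowest homogeneous
part. By Lemma~\ref{lem:cone}, $|Q_0|\ge c(\eps+\lambda)^\nu$ with $c>0$, and
$Q_1=O((\eps+\lambda)^{\nu+1})$. Near the origin, therefore,
$f=\sum_{l=0}^{\nu-1}P(-Q_1)^l/Q_0^{l+1}+O(1)$. Split the numerators into
homogeneous parts. The resulting terms of nonnegative degree are bounded. Those of
degree $-j$ sum to $\eps^{-j}\phi_j(\lambda/\eps)$, with $\phi_j$ as claimed,
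because $Q_0(1,x)$ has $\nu$ negative zeros. Away from the origin, $Q$ and $Q_0$
have no zeros on the closed rectangle, so all terms are bounded.
\end{proof}

We call the largest $j$ with $\phi_j\ne0$ the \emph{order} of the expansion, and
set it to zero if there is none.

\begin{proof}[Proof of Theorem \ref{thm:lattice}]
By Lemma~\ref{lem:green}, $W_i(0+)=0$ for all $i$ if $d\le2$, while
$W(0+)=1/a_0(0)>0$ if $d\ge3$. Theorem~\ref{thm:tail} and
Corollary~\ref{cor:undirected} thus give the first row, and also existence for
$d=2$, $k=1$ in the other rows. Parts 1--3 below prove the remaining positive
entries, and Parts 4--7 the negative ones.

\medskip
\emph{Part 1: the error of the filter banks.}
Consider a finite network or the relevant lattice. Multiplying the signals of the
collaborative module by $e^{-St}$, we may assume that $S=0$ and that $x_r$ is a
polynomial of degree less than $k$. Let $(\D f)(s)=f(s/2)$. The transfer function
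of filter $l$ from root $j$ to follower $i$ is $\D^lT_{ij}$, where
\[
T_{ij}(s)=\bigl((s+\bar L)^{-1}(a_{hj})_{h\notin\mathscr C}\bigr)_i,\qquad
\sum_{j\in\mathscr C}T_{ij}=1-W_i .
\]
Its impulse response is nonnegative with integral at most one. Hence decaying
inputs have decaying responses.

The free responses also decay. For \eqref{P2} they are $O(q_i(t))$, and $q_i\to0$.
For \eqref{P3}, the signals $\delta_{i,l}=\dot v_{i,l}$ obey the same filter
equation, driven by the derivatives of the root messages. Their initial vector is
$-2^l\bar Lv_{\cdot,l}(0)$ plus a vector bounded entrywise by a multiple of
$b=\bar L\one$, and likewise in the second bank. So it suffices that
$\|\bar Le^{-t\bar L}\|\to0$. Write $\bar L=\Delta(I-H)$ with $H$ substochastic.
Then $\bar Le^{-t\bar L}=\Delta\sum_{j\ge0}(p_j-p_{j-1})H^j$, where $p_j$ are the
Poisson weights of mean $\Delta t$ and $p_{-1}=0$. By unimodality the norm is at
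most $2\Delta\max_jp_j\to0$.

In \eqref{P3}, up to decaying terms, the derivatives of the messages of root $j$
are $x_r$ in the first bank, and the $n$-fold integral of $x_r$ plus a polynomial
$\pi_j$ of degree less than $n$ in the second. For \eqref{P2} put $\Pi_2=0$ and
$n=0$. In both cases $\Pi_1(1)=1$ and $\Pi_2(1)=0$. Thus, up to terms that tend to
zero, $w_i-x_r$ has the transform
\[
Z(s)=-\bigl[\Pi_1(\D)W_i+s^{-n}\Pi_2(\D)W_i\bigr]\Lap x_r
+\sum_{j\in\mathscr C}\bigl[\Pi_2(\D)T_{ij}\bigr]\Lap\pi_j .
\]
The functions $T_{ij}$ are analytic and bounded on a sector of half-angle greater
than $\pi/2$. This follows from Lemma~\ref{lem:green} for the lattice, and from
the stability of $-\bar L$ for a finite network. Suppose that, as $s\to0$ in this
sector,
\begin{equation}\label{crit}
\Pi_1(\D)W_i+s^{-n}\Pi_2(\D)W_i=o(s^{k-1}),\qquad \Pi_2(\D)T_{ij}=O(s^n).
\end{equation}
Then $sZ(s)$ is bounded on the sector and tends to zero at the origin. The inverse
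transform is $\frac1{2\pi\jj}\int e^u\,(u/t)Z(u/t)\,du/u$, along a fixed contour
in the sector made of a circular arc and two rays in the left half plane. It tends
to zero by dominated convergence. By \eqref{local}, it remains to check
\eqref{crit}.

\medskip
\emph{Part 2: existence for $d=1$.}
On $\Z$ and on every finite network, $W_i$ is a convergent power series in
$s^{1/2}$ without constant term. Since $\D s^{j/2}=2^{-j/2}s^{j/2}$, we get
$\Pi_1(\D)W_i=O(s^{k-1/2})$, which is \eqref{crit}. A root sends only
$C_i\hat x_i$ and $w_i$, so the protocol is root-stable.

\medskip
\emph{Part 3: existence for even $d\ge4$.}
By Lemma~\ref{lem:green}, $W_i=(g_0-g_i)/g_0$ is a convergent power series in $s$
and $s^n\log s$. The numerator has no term $s^n\log s$, because $\beta$ does not
depend on $i$. With $h_i=W_i(0+)$ it follows that
\begin{equation}\label{Weven}
W_i=h_i+\sum_{j=1}^nh_{ij}s^j-\frac{\beta h_i}{a_0(0)}s^n\log s
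+\sum_{j=n+1}^{n+k-1}s^jp_{ij}(\log s)+o(s^{n+k-1}),
\end{equation}
where the $h_{ij}$ are constants and the $p_{ij}$ are polynomials of degree at
most $k$. On a finite network $W_i$ is analytic at $0$ and $h_i=0$, so
\eqref{Weven} holds there too.

The operator $\Pi_0(\D)$ annihilates $1,s,\dots,s^n$, and
$(\D-2^{-n})(s^n\log s)=-2^{-n}(\log2)s^n$. Hence it maps the first three terms of
\eqref{Weven} to $\gamma h_is^n$, where
\begin{equation}\label{gamma}
\gamma=\frac{\beta\log2}{2^na_0(0)}\prod_{j=0}^{n-1}(2^{-n}-2^{-j})\ne0 .
\end{equation}
The constant $h_i$ therefore cancels in
\[
\widetilde W_i:=W_i-\gamma^{-1}s^{-n}\Pi_0(\D)W_i
=\sum_{j=1}^{k-1}s^j\tilde p_{ij}(\log s)+o(s^{k-1}),
\qquad\deg\tilde p_{ij}\le k .
\]
Each application of $\D-2^{-j}$ to $s^j\tilde p_{ij}(\log s)$ lowers the degree in
$\log s$. Thus $\Pi_1(\D)\widetilde W_i=o(s^{k-1})$. Since
$\D(s^{-n}f)=2^ns^{-n}\D f$, this is the first condition in \eqref{crit}. For the
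second, $\Pi_0$ divides $\Pi_2$. On the lattice
$\Pi_0(\D)T_{i0}=-\Pi_0(\D)W_i=O(s^n)$, and on a finite network
$\Pi_0(\D)T_{ij}=O(s^{n+1})$ by analyticity.

\medskip
\emph{Part 4: the error of an arbitrary protocol.}
Suppose a scale-free protocol regulates $\Z^d$, and use identical agents. On
$\ell^2$ the operator $\bar L$ is self-adjoint with spectrum in $[0,4d]$. Let
$\sigma$ be the spectral measure of the vector $b$. For $s>0$,
$\int(s+\lambda)^{-1}d\sigma=2d-W(s)\le2d$. Hence
$dm=\lambda^{-1}d\sigma$, together with an atom of mass $W(0+)$ at zero, defines a
measure of total mass $2d$ such that
\[
\lambda\,dm=d\sigma,\qquad W(s)=\int\frac{s}{s+\lambda}\,dm(\lambda).
\]

Start all agents at rest. Choose $x_r(0)$ so that a component $Y$ of $\Lap y_r$ has
a pole at an imaginary point $\alpha$, and let $f$ be the same component of $\Phi$.
The follower outputs have the transform $\Psi(s,\bar L)B\,\Lap\mu_0$ applied to
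$b$. So that component of $\sum_ib_i(y_i-y_r)$ has the transform
\[
\mathcal E(s)=\int f(s,\lambda)\,dm(\lambda).
\]
This holds for large $\re s$, and for $\re s>0$ by Lemma~\ref{lem:adm} and analytic
continuation. The sum has $2d$ terms, each tending to zero, so
\begin{equation}\label{abel}
\mathcal E(\alpha+\eps)=o(1/\eps)\qquad(\eps\downarrow0).
\end{equation}
Put $I_\eps(\phi)=\int\phi(\lambda/\eps)\,dm$. Lemma~\ref{lem:expand} and
$f(s,0)=-Y(s)$ give
\begin{equation}\label{Eexp}
\mathcal E(\alpha+\eps)=\sum_j\eps^{-j}I_\eps(\phi_j)+O(1),\qquad
\sum_j\eps^{-j}\phi_j(0)=-Y(\alpha+\eps)+O(1).
\end{equation}

For $\phi\in\mathcal R$, take a clockwise circle in the open right half plane
around the poles of $\phi(-\zeta)$. The residue theorem, applied outside the
circle, gives $\phi(x)=\frac1{2\pi\jj}\oint\phi(-\zeta)(\zeta+x)^{-1}d\zeta$ for
$x\ge0$. Therefore
\begin{equation}\label{contour}
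I_\eps(\phi)=\frac1{2\pi\jj}\oint\phi(-\zeta)\,W(\eps\zeta)\frac{d\zeta}\zeta .
\end{equation}
In the same way, if $\phi(x)=O(x^{-j})$, then
\begin{equation}\label{moments}
\frac1{2\pi\jj}\oint\phi(-\zeta)\,\zeta^l\frac{d\zeta}\zeta=
\begin{cases}\phi(0),&l=0,\\0,&l=1,\dots,j-1.\end{cases}
\end{equation}

\medskip
\emph{Part 5: impossibility for odd $d\ge3$.}
Here $W$ is a convergent power series in $s^{1/2}$. Insert it in \eqref{contour}.
By \eqref{moments}, its positive integer powers contribute only $O(1)$ to
$\eps^{-j}I_\eps(\phi_j)$. Hence
\[
\mathcal E(\alpha+\eps)=-W(0+)\,Y(\alpha+\eps)
+\sum_{l\text{ odd}}e_l\,\eps^{-l/2}+O(1)
\]
for finitely many constants $e_l$. Since $W(0+)>0$, the first term contains a
negative integer power of $\eps$. No other term can cancel it, which contradicts
\eqref{abel}.

\medskip
\emph{Part 6: impossibility for $d=2$ and $k\ge2$.}
Choose $Y$ with a pole of order $k$. By \eqref{Eexp}, the expansion of $f$ has
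order $\kappa\ge k\ge2$, and
$\mathcal E(\alpha+\eps)=\eps^{-\kappa}(I_\eps(\phi_\kappa)+O(\eps))$. Put
$x=-\log\eps-a_0(0)/\beta$. On the contour, Lemma~\ref{lem:green} gives
$W(\eps\zeta)=\beta^{-1}(\log\zeta-x)^{-1}+O(\eps)$. With $u=\log\zeta$,
\[
I_\eps(\phi_\kappa)=\frac1{2\pi\jj\beta}\oint\frac{\phi_\kappa(-e^u)}{u-x}\,du
+O(\eps)=\beta^{-1}\Theta(x)+O(\eps).
\]
Here $\Theta$ is the sum of the principal parts of $\phi_\kappa(-e^u)$ at its real
poles. A nonzero element of $\mathcal R$ has a pole, so $\Theta$ is a nonzero
rational function. Thus
$|\mathcal E(\alpha+\eps)|\ge c\,\eps^{-2}|\log\eps|^{-N}$ for some $c,N>0$ and
all small $\eps$, which contradicts \eqref{abel}.

\medskip
\emph{Part 7: impossibility for root-stable protocols and even $d\ge4$.}
Take for $x_r(0)$ an eigenvector of $A_r$ with eigenvalue $\alpha$. Then $Y$ has a
simple pole at $\alpha$, and by root-stability $\Lap\mu_0$ has at most a simple pole
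there. By \eqref{Wg}, $W$ is a polynomial of degree at most $n$ plus
$-\beta a_0(0)^{-2}s^n\log s+o(s^n)$. If the expansion of $f$ had order
$\kappa\le n$, then \eqref{Eexp}--\eqref{moments} would give
$\mathcal E(\alpha+\eps)=-W(0+)Y(\alpha+\eps)+O(|\log\eps|)$, contrary to
\eqref{abel}. Hence $\kappa\ge n+1\ge2$.

Fix $x>0$ with $\phi_\kappa(x)\ne0$. Along $s=\alpha+\eps$, $\lambda=\eps x$, the
function $f$ has exact order $\eps^{-\kappa}$, while $\lambda\Lap\mu_0=O(1)$ and
$Y=O(1/\eps)$. By \eqref{PsiPhi}, some entry $\tilde f$ of $\Psi$ has an expansion
of order $\kappa'\ge n+1$. Thus
$\tilde f(\alpha+\eps,\lambda)=\eps^{-\kappa'}(\psi(\lambda/\eps)+O(\eps))$
uniformly, with $0\ne\psi\in\mathcal R$. We show that this makes the response to
initial states too large.

If $\phi\in\mathcal R$, $\phi(0)=0$ and $\phi(x)=O(x^{-n-1})$, then by
\eqref{moments} only the term $\zeta^n\log\zeta$ contributes to \eqref{contour} up
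to order $\eps^n$. Deforming the contour onto the cut of the logarithm gives
\begin{equation}\label{keyhole}
I_\eps(\phi)=c_d\,\eps^n\int_0^\infty\phi(x)x^{n-1}dx+o(\eps^n),
\qquad |c_d|=|\beta|\,a_0(0)^{-2}.
\end{equation}
Let $\chi_0(x)=x/(1+x)^{n+2}$ and $\chi=\bar\psi\chi_0$, where $\bar\psi$ has the
conjugate coefficients of $\psi$. The vector $\xi=\chi(\bar L/\eps)\one$ is bounded
uniformly in $\eps$, by partial fractions and $\|(a+\bar L/\eps)^{-1}\|\le1/a$ for
$a>0$. Since $\chi(0)=0$, it is a function of $\bar L$ applied to $b$, and lies in
$\ell^2$.

Place $\xi$ in the coordinate of the initial state that belongs to $\tilde f$, with
everything else at rest. At $s=\alpha+\eps$, the corresponding component of
$\sum_ib_iy_i$ has the transform
\[
\int\tilde f(\alpha+\eps,\lambda)\chi(\lambda/\eps)\,dm
=\eps^{-\kappa'}\bigl[I_\eps(\psi\bar\psi\chi_0)+O(\eps)I_\eps(\chi_0)\bigr].
\]
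By \eqref{keyhole} its modulus is at least $c\,\eps^{n-\kappa'}\ge c/\eps$ for
small $\eps$. But it is at most a constant times
$\sum_ib_i\int_0^\infty e^{-\eps t}E_i(t)\,dt$, which is $o(1/\eps)$ by
\eqref{schur}. This contradiction completes the proof.
\end{proof}

\section{Examples}

We illustrate the two collaborative modules in closed form for the ramp $y_r=t$.
Roots send exact values and followers start at rest. To get integer coefficients,
we use a scalar version of \eqref{P2} with the speeds $1$, $1/4$ and $1/9$:
\begin{equation}\label{example}
l^2\dot v_{i,l}=-\sum_ja_{ij}(v_{i,l}-v_{j,l})\quad(l=1,2,3),\qquad
w_i=3v_{i,1}-3v_{i,2}+v_{i,3},
\end{equation}
where roots send $v_{i,l}=y_r$.

\begin{itemize}
\item \emph{Case 1: any finite network.} With $\tau=\bar L^{-1}\one$, we have
$v_{i,l}=t-l^2\tau_i+o(1)$. The messages do not synchronize. Nevertheless
$w_i-t\to0$, since $3-3\cdot4+9=0$.

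\item \emph{Case 2: the distributed observer on $\Z$.} For $i\ge1$,
$q_i(t)\sim i/\sqrt{\pi t}$. Module \eqref{P1} gives
\[
C_rw_i-y_r=-t\,q_i(t)\sim-i\sqrt{t/\pi}.
\]
The error is unbounded even next to the root. By Corollary~\ref{cor:undirected},
no message-synchronizing scale-free protocol regulates this network.

\item \emph{Case 3: extrapolation on $\Z$.} For $i\ge1$,
\[
T_{i0}(s)=e^{-2i\operatorname{arsinh}(\sqrt s/2)}
=1-is^{1/2}+\tfrac{i^2}2s-\bigl(\tfrac{i^3}6-\tfrac i{24}\bigr)s^{3/2}+O(s^2).
\]
Hence $3T_{i0}(s)-3T_{i0}(4s)+T_{i0}(9s)=1-(i^3-i/4)s^{3/2}+O(s^2)$, and the
inversion used in Part 1 shows that \eqref{example} gives
\[
w_i-y_r\sim-\frac{i^3-i/4}{\sqrt{\pi t}}\longrightarrow0 .
\]
\end{itemize}

\end{document}
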